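# A short proof of the regret bound for Kelly-UCB

Claude

*Autonomous unpublished manuscript*

## Abstract

How much does a gambler lose by not knowing which slot machine is best, or how much to stake on it? Ehlert's Kelly-UCB algorithm comes with a logarithmic bound on this loss. We give a short, self-contained proof of the bound, with the same constants and for the same algorithm. One random series per arm controls the number of wrong pulls, and its mean is finite because a binomial probability is at most 1. The cost of wrong stakes follows from the concavity of the logarithm. No concentration inequality, bandit theorem or coding theorem is assumed.

## 1 Introduction

A gambler faces $K$ slot machines, or arms. Each pays even money, and arm $i$ wins with an unknown probability $p_i$. In every round she picks an arm and stakes a fraction of her wealth on either outcome. The Kelly-UCB algorithm of Ehlert [2017] picks the arm by a two-sided KL-UCB index and picks the stake by the estimator of Krichevsky and Trofimov [1981]. The main result of that paper, its Theorem 3.2, bounds the expected loss of log-wealth against a gambler who knows the $p_i$.

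The hard part is to count the pulls of an inferior arm. Ehlert leaves this step as an instruction to adapt Cappé et al. [2013]. Their theorem for Bernoulli arms rests on a self-normalized deviation inequality and uses the threshold $\log t+3\log\log t$, whereas Kelly-UCB uses $\log t$. The textbook proof in Lattimore and Szepesvári [2020, Chapter 10] also enlarges the threshold. The simplest argument we know for $\log t$ itself is that of Honda [2019], for one-sided indices and fixed stakes. It treats the inferior arm with Hoeffding's inequality. It treats the best arm separately, with a quoted divergence inequality, Chernoff's bound, an integration by parts and a gamma integral.

We keep two ideas from Honda's proof. A bad sample can hold down the best index only until a time exponential in its divergence, and lowering the target level slightly makes these times summable. Our simplification is to replace all of the tail estimates by one series. It handles the best arm and the inferior arms, long and short, and its mean is bounded in two lines. The moment bound behind this is familiar from the method of types [Cover and Thomas, 2006] and from PAC-Bayesian theory [Seeger, 2002, Maurer, 2004].

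For the stakes, Ehlert uses a beta-function formula and Stirling's approximation. The inequality needed there is classical [Krichevsky and Trofimov, 1981, Willems et al., 1995], and Orabona and Pál [2016] give its betting form. We derive it from the usual midpoint and trapezoid estimates for factorials. Separating the cost of the arms from the cost of the stakes follows Ehlert. Sandoval et al. [2026] make a similar separation for a different algorithm.

Section 2 proves two estimates for a single arm. Section 3 describes Kelly-UCB and deduces the regret bound.

## 2 Betting on a single-armed bandit

### 2.1 Growth rate when the probability of winning is known

Let $H(p)$ be the Bernoulli entropy and let

$$\mathrm{kl}(x,q)=x\log\frac xq+(1-x)\log\frac{1-x}{1-q}=\int_x^q\frac{u-x}{u(1-u)}\,du .$$

We use the conventions $0\log0=0$ and $0^0=1$. Note that $\mathrm{kl}(x,q)=\mathrm{kl}(1-x,1-q)\ge0$. The integral also gives

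$$\mathrm{kl}(x,q)\ge \mathrm{kl}(s,r)\qquad\text{if } x\le s\le r\le q, \tag{2.1}$$

$$\mathrm{kl}(x,q)\ge \mathrm{kl}(x,r)+2(q-r)^2\qquad\text{if $r$ lies between $x$ and $q$.} \tag{2.2}$$

For (2.2), assume $x\le r\le q$ by symmetry and note that the integrand is at least $4(u-r)$ on $[r,q]$.

Suppose $X=1$ with probability $p$ and $X=-1$ otherwise. Staking a fraction $f\in[-1,1]$ multiplies our wealth by $1+fX$, and

$$\mathbb E[\log(1+fX)]=\log2-H(p)-\mathrm{kl}\Big(p,\frac{1+f}2\Big). \tag{2.3}$$

So the best growth rate is $\log 2-H(p)$, attained by the bet $f=2p-1$ of Kelly [1956].

### 2.2 Two estimates when the probability of winning is unknown

Both estimates use the same identity. If $a+b=n\ge1$ and $p^a(1-p)^b>0$, then by the definition of kl,

$$p^a(1-p)^b\,e^{n\,\mathrm{kl}(a/n,\,p)}=(a/n)^a(b/n)^b. \tag{2.4}$$

After $a$ wins and $b$ losses, the Krichevsky–Trofimov (KT) bettor stakes the fraction $(a-b)/(a+b+1)$. Let $V_n$ be her wealth after $n$ pulls, with $V_0=1$.

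**Lemma 2.1.** *For every $p\in[0,1]$ and every sequence of $n$ outcomes with $a$ wins and $b$ losses,*

$$V_n\ge\frac{(2p)^a\,(2(1-p))^b}{e\sqrt{n+1}} .$$

The numerator is the wealth produced by the constant bet $2p-1$.

*Proof.* We may assume $n\ge1$. If pull $k$ is the $j$th win or the $j$th loss, it multiplies the wealth by $2(j-\frac12)/k$. Hence

$$V_n=\frac{2^n}{n!}\prod_{j=1}^a\big(j-\tfrac12\big)\prod_{j=1}^b\big(j-\tfrac12\big). \tag{2.5}$$

By concavity,

$$\frac{\log(j-1)+\log j}2\le\int_{j-1}^j\log u\,du\le\log\big(j-\tfrac12\big).$$

Summing the right inequality shows that the two products in (2.5) are at least $(a/e)^a$ and $(b/e)^b$. Summing the left one over $2\le j\le n$ gives $n!\le e\sqrt n\,(n/e)^n$. Therefore

$$V_n\ge\frac{2^n(a/n)^a(b/n)^b}{e\sqrt n}, \tag{2.6}$$

and (2.4) finishes the proof. ∎

**Lemma 2.2.** *Let $\bar p_n$ be the fraction of wins in the first $n$ pulls of an arm that wins with probability $p$. For $\delta>0$, define*

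$$Z=\sum_{n\ge1}\exp\Big(n\big[\mathrm{kl}(\bar p_n,p)-2\delta^2\big]\Big). \tag{2.7}$$

*Then $\mathbb E[Z]\le 1/(2\delta^4)$.*

*Proof.* By (2.4),

$$\mathbb E\big[e^{n\,\mathrm{kl}(\bar p_n,p)}\big]\le\sum_{a=0}^n\binom na\Big(\frac an\Big)^a\Big(1-\frac an\Big)^{n-a}\le n+1\le 2n,$$

since each summand is a binomial probability. Thus

$$\mathbb E[Z]\le2\sum_{n\ge1}ne^{-2n\delta^2}=\frac1{2\sinh^2(\delta^2)}\le\frac1{2\delta^4}.\qquad ∎$$

## 3 Kelly-UCB on a multi-armed bandit

### 3.1 Description of the algorithm

In round $t$, a strategy uses the past to choose an arm $I_t$ and a fraction $f_t\in[-1,1]$. Given the past and these choices, the outcome $X_t\in\{-1,1\}$ equals $1$ with probability $p_{I_t}$. Starting from $W_0>0$, the wealth after $T$ rounds is

$$W_T=W_0\prod_{t=1}^T(1+f_tX_t).$$

Without changing the law of the game, we may draw an infinite i.i.d. sequence of outcomes for each arm in advance and reveal it one pull at a time. Let $\bar p_{i,n}$ be the fraction of wins among the first $n$ outcomes of arm $i$. Let $N_i(t)$ be the number of its pulls in rounds $1,\dots,t$.

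> **Algorithm 1: Kelly-UCB** [Ehlert, 2017], with parameter $0<\epsilon<1$.
>
> In rounds $1,\dots,K$, pull each arm once and stake the fraction $\epsilon$. In each round $t>K$:
>
> 1. For each arm $i$, put $n=N_i(t-1)$ and compute
> $$C_i(t)=\{q\in[0,1]: n\,\mathrm{kl}(\bar p_{i,n},q)\le\log t\},\qquad q_i(t)=\max_{q\in C_i(t)}\max(q,1-q).$$
> 2. Pull an arm with the largest index $q_i(t)$.
> 3. Stake $(a-b)/(a+b+1)$, where $a$ and $b$ count that arm's earlier wins and losses.

Here $q_i(t)$ is the larger of Ehlert's long and short indices, and step 3 is the closed form of his recursion for the stake. As in his pseudocode, the outcome is observed even if the stake is zero.

### 3.2 Analysis of the algorithm

Write $\hat\Phi$ for Kelly-UCB. Its expected regret is

$$\mathbb E[R_T]=\max_\Phi\mathbb E[\log W_T(\Phi)]-\mathbb E[\log W_T(\hat\Phi)],$$

where $\Phi$ ranges over all strategies, including those that know the $p_i$. Put $\rho_i=\max(p_i,1-p_i)$, let $i^*$ maximize $\rho_i$, and write $\rho_*=\rho_{i^*}$. Define

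$$\Delta_i=H(p_i)-H(p_{i^*}),\qquad \mathrm{kl}_i=\mathrm{kl}(\rho_i,\rho_*).$$

Call arm $i$ *optimal* if $\rho_i=\rho_*$ and *inferior* otherwise. Then $\Delta_i=0$ for optimal arms and $\Delta_i>0$ for inferior ones.

**Theorem 3.1.** $\max_\Phi\mathbb E[\log W_T(\Phi)]=\log W_0+T(\log2-H(p_{i^*}))$.

*Proof.* Condition on the past and on $I_t,f_t$. By (2.3), round $t$ contributes at most $\log2-H(p_{i^*})$. Staking $2p_{i^*}-1$ on arm $i^*$ gives equality. ∎

**Theorem 3.2.** *Let $p_1,\dots,p_K\in[0,1]$, and let $m$ be the number of optimal arms. With the convention $1/\infty=0$,*

$$\mathbb E[R_T]\le\frac m2\log(T+1)+\sum_{i\text{ inferior}}\frac{\Delta_i\log T}{\mathrm{kl}_i}+o(\log T). \tag{3.1}$$

*In particular, if $K\ge2$ and $0<\mathrm{kl}_i<\infty$ for $i\ne i^*$, then*

$$\mathbb E[R_T]\le\frac12\log(T+1)+\sum_{i\ne i^*}\left[\frac{\Delta_i\log T}{\mathrm{kl}_i}(1+o(1))+\frac12\log\Big(\frac{\log T}{\mathrm{kl}_i}+1\Big)\right]+\frac K2\log\frac\pi2. \tag{3.2}$$

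Inequality (3.2) is Ehlert's bound. His sum also lists $i=i^*$, but that term divides by zero and has to be omitted. The cases in which the formula degenerates are discussed at the end of this section.

*Proof.* Group the factors of $W_T(\hat\Phi)$ by arm. On each arm, Kelly-UCB bets as the KT bettor does, except that its first stake is $\epsilon$ rather than $0$. This changes the wealth by a factor of at least $1-\epsilon$. Applying Lemma 2.1 to arm $i$ with $p=p_i$ gives, on every path,

$$\log\frac{W_T(\hat\Phi)}{W_0}\ge\sum_{t=1}^T\log\big(1+(2p_{I_t}-1)X_t\big)-\frac12\sum_{i=1}^K\log(N_i(T)+1)-K\log\frac e{1-\epsilon}.$$

By (2.3), the first sum has expectation $\sum_i\mathbb E[N_i(T)](\log2-H(p_i))$. Since $\sum_iN_i(T)=T$, Theorem 3.1 and Jensen's inequality give

$$\mathbb E[R_T]\le\sum_{i=1}^K\Big[\Delta_i\,\mathbb E[N_i(T)]+\frac12\log\big(\mathbb E[N_i(T)]+1\big)\Big]+K\log\frac e{1-\epsilon}. \tag{3.3}$$

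An optimal arm contributes at most $\frac12\log(T+1)$ to this sum. For an inferior arm, Lemma 3.1 below gives $\mathbb E[N_i(T)]\le\log T/\mathrm{kl}_i+o(\log T)$. This proves (3.1).

In the setting of (3.2), we have $m=1$ and $\sum_{i\ne i^*}\Delta_i/\mathrm{kl}_i>0$. So for all $T\ge2$, the remainder in (3.1) can be written as $o(1)\sum_{i\ne i^*}\Delta_i\log T/\mathrm{kl}_i$. The additional terms in (3.2) are nonnegative, and (3.2) follows. ∎

It remains to count the wrong pulls.

**Lemma 3.1.** *Let arm $i$ be inferior and let $0<\delta<(\rho_*-\rho_i)/2$. For all $T\ge1$,*

$$\mathbb E[N_i(T)]\le\frac{\log T}{\mathrm{kl}(\rho_i+\delta,\rho_*-\delta)}+1+\frac1{\delta^4}. \tag{3.4}$$

*Consequently, $\limsup_{T\to\infty}\mathbb E[N_i(T)]/\log T\le1/\mathrm{kl}_i$.*

*Proof.* Put $s=\rho_i+\delta$ and $r=\rho_*-\delta$, so that $s<r$. Let $Z_j$ be the series (2.7) for arm $j$. Call round $t$ *late* if $t>\max(K,Z_{i^*})$.

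We first show that $q_{i^*}(t)\ge r$ in every late round. Exchanging wins and losses on arm $i^*$ changes neither its index nor $Z_{i^*}$, so assume $p_{i^*}=\rho_*$. Let $n=N_{i^*}(t-1)$ and $x=\bar p_{i^*,n}$. If $x\ge r$, we are done because $x\in C_{i^*}(t)$. If $x<r$, then $r\in C_{i^*}(t)$, because (2.2) gives

$$n\,\mathrm{kl}(x,r)\le n\big[\mathrm{kl}(x,p_{i^*})-2\delta^2\big]\le\log Z_{i^*}<\log t .$$

Now suppose arm $i$ is pulled in a late round $t\le T$. Its index is then at least $r$, so some $q\in C_i(t)$ has $\max(q,1-q)\ge r$. Let $n=N_i(t-1)\ge1$ and $x=\bar p_{i,n}$. There are two cases.

- If $|x-p_i|\le\delta$, then both $x$ and $1-x$ are at most $s$. By (2.1) and symmetry, $\mathrm{kl}(x,q)\ge\mathrm{kl}(s,r)$. Hence $n\le\log T/\mathrm{kl}(s,r)$.
- If $|x-p_i|>\delta$, then (2.2) gives $\mathrm{kl}(x,p_i)\ge2(x-p_i)^2>2\delta^2$. Hence the $n$th term of $Z_i$ exceeds $1$, which happens for at most $Z_i$ values of $n$.

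Different pulls of arm $i$ have different values of $n$. Outside the late rounds, the arm has its initial pull and at most $Z_{i^*}$ others. Therefore

$$N_i(T)\le\frac{\log T}{\mathrm{kl}(s,r)}+Z_i+1+Z_{i^*}.$$

Lemma 2.2 now gives (3.4). For the last claim, divide by $\log T$, let $T\to\infty$, and then let $\delta\to0$. ∎

This completes the proof of Theorem 3.2. Together, (3.3) and (3.4) also give an explicit regret bound at every horizon.

We close with the cases in which the right side of Ehlert's formula degenerates. Nothing above depends on them. We read his requirement $\epsilon\ll1$ as $\epsilon\le0.09$.

*The horizons $T=0,1$.* At $T=0$ the regret is zero and $\log T$ is undefined. At $T=1$, inequality (3.2) holds directly: the regret is at most $\log\frac2{1-\epsilon}\le\log\frac\pi{\sqrt2}$, and the right side is at least $\log\frac\pi{\sqrt2}$.

*Several optimal arms.* Then $\mathrm{kl}_i=0$ for some $i\ne i^*$, so the formula gives no finite bound. Inequality (3.1) still applies.

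*A deterministic best arm.* If $m=1$ and $\rho_*=1$, the sum in (3.2) vanishes and what remains is false. Indeed,

$$\mathbb E[R_K]\ge K\log\frac2{1+\epsilon}>\frac K2\log\pi\ge\frac12\log(K+1)+\frac K2\log\frac\pi2 .$$

Only the additive constant is at fault. The best index always equals $1$, so an arm is never pulled again once it has shown both outcomes. Hence $\mathbb E[N_i(T)]$ is bounded for inferior $i$, and (3.3) gives $\mathbb E[R_T]\le\frac12\log(T+1)+O(1)$.

*A single arm with $0<p<1$.* The formula reads $\mathbb E[R_T]\le\frac12\log(T+1)+\frac12\log\frac\pi2$. By the previous example and continuity, it fails at $T=1$ when $p$ is near $1$. It does hold for all large $T$. With $a$ wins and $b$ losses, put $D_T=\log[2^T(a/T)^a(b/T)^b/(\sqrt T\,V_T)]$. By (2.4),

$$\mathbb E[R_T]-\tfrac12\log T\le\mathbb E[D_T]-\mathbb E[T\,\mathrm{kl}(\bar p_T,p)]-\log(1-\epsilon).$$

We have $D_T\le1$ by (2.6), and $D_T\to\frac12\log\frac\pi2$ almost surely by (2.5) and Stirling's formula. By the central limit theorem, $T\,\mathrm{kl}(\bar p_T,p)$ tends in law to $\frac12\chi^2_1$. Fatou's lemma, applied to both terms, bounds the upper limit of the right side by $\frac12\log\frac\pi2-\frac12-\log(1-\epsilon)$, which is less than $\frac12\log\frac\pi2$.
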